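# A Sharp Crossing Inequality for a Modified Halpern Method for Hierarchical Problems with a Convex Upper Level on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for hierarchical fixed point problems usually assume an error bound for the lower-level mapping $T$, or a condition on the iterates themselves. We prove a quantitative theorem that needs neither. Let $T$ be any nonexpansive self-mapping of a bounded closed convex set in a Hilbert space, and let the nonexpansive upper-level mapping be $I-\nabla(f+\xi h)$, with a real parameter $\xi$. For a modified Halpern method with explicit weights, the values $h(x_n)$ satisfy an analogue of Doob's upcrossing inequality, integrated over $\xi$. The bound does not involve $T$, and its leading constant is best possible. If $\xi$ has a bounded density and finite variance, the expected number of $\varepsilon$-jumps is $O(\varepsilon^{-2})$ and the $p$-variation is almost surely finite for $p>2$. In finite dimension, a random linear perturbation gives the same conclusions for the iterates in norm. We apply this to the split combination of variational inclusion problem. Among convergent methods that depend continuously on $T$, none can improve the exponent, reach $p=2$, or guarantee almost sure strong convergence in infinite dimension. The dimension-free bound fails for upper-level mappings that are not of gradient type.

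**Keywords:** hierarchical fixed point problem; Halpern iteration; upcrossing inequality; split variational inclusion problem; smoothed analysis

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is a nonempty closed convex set of diameter at most $R$, where $0<R<\infty$. We write $P_C$ for the metric projection, $t_+=\max\{t,0\}$ and $\operatorname{osc}f=\sup_Cf-\inf_Cf$.

Let $T:C\to C$ and $S:C\to H$ be nonexpansive, that is, $1$-Lipschitz. The *hierarchical fixed point problem* of Moudafi and Maingé [1] asks for $x^*\in Fix(T)$ such that

$$\langle (I-S)x^*,x-x^*\rangle\ge0\qquad\text{for all }x\in Fix(T).\tag{1}$$

We denote its solution set by $\Phi(S,T)$. If $S=I-\nabla g$, then $g$ is convex on $C$, and (1) means that $x^*$ minimizes $g$ over $Fix(T)$.

Moudafi [2] studied a Krasnoselski–Mann method for (1). Chaloemyotphong and Kangtunyakarn [3] added a Halpern anchor $u$ and a mapping $G$ that encodes a split combination of variational inclusions:

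$$\begin{cases}y_n=(1-\alpha_n)x_n+\alpha_n(\sigma_nSx_n+(1-\sigma_n)Tx_n),\\ x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nGx_n.\end{cases}$$

Following [2], their convergence theorem assumes

$$\|x_n-y_n\|/(\alpha_n\sigma_n)\to0.\tag{2}$$

This is a hypothesis on the unknown sequence.

Other convergence theorems restrict the geometry of the lower level, through a Hölder error bound or the Attouch–Czarnecki condition [4–6]. Without such hypotheses, one knows in finite dimension that the distance to the solution set tends to zero for convex data [7,8]. One also has rates for objective values, residuals or gap functions [6,9,10]. These results do not limit how often the iterates move from one place to another. Regularization paths of convex problems can be very irregular [11], and no fixed number of zero-respecting first-order steps approximates even the optimal value [9].

We show that, for a typical convex upper level, this movement obeys one bound for all $T$. We measure it as in martingale theory.

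**Definition 1.** *Let $y=(y_n)$ be a finite or infinite sequence.*

(i) *For real $y_n$ and $\alpha<\beta$, the crossing number $\mathrm{Cr}_{\alpha,\beta}(y)$ is the supremum of all $m$ for which some terms $y_{k_0},\dots,y_{k_m}$, with $k_0<\dots<k_m$, lie alternately below $\alpha$ and above $\beta$, starting on either side. It is $0$ if there are no such terms.*

(ii) *The jump number $\mathcal N_\varepsilon(y)$ is the supremum of all $m$ for which there are indices $k_1<l_1\le k_2<\dots\le k_m<l_m$ with $\|y_{l_i}-y_{k_i}\|>\varepsilon$ for every $i$.*

(iii) *The $p$-variation is $V_p(y)=\sup_{k_0<\dots<k_m}\big(\sum_i\|y_{k_i}-y_{k_{i-1}}\|^p\big)^{1/p}$.*

Bounded martingales satisfy Doob's crossing inequality, the bound $\mathbb E\mathcal N_\varepsilon=O(\varepsilon^{-2})$, and $V_p<\infty$ almost surely for $p>2$ [12–14]. Jump bounds are a standard substitute for rates of convergence when no uniform rate exists [15].

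We study the following modified Halpern method, with $u,x_1\in C$:

$$\begin{cases}y_n=\sigma_nSx_n+(1-\sigma_n)Tx_n,\\ x_{n+1}=P_C(\mu_nu+(1-\mu_n)y_n),\end{cases}\qquad \sigma_n=\frac{s_n}{1+s_n},\quad \mu_n=\frac{s_n^2}{1+s_n+s_n^2}.\tag{3}$$

The parameters always satisfy

- (C1) $1\ge s_1>s_2>\cdots$ and $s_n\to0$,
- (C2) $s_n\ge n^{-1/6}$,
- (C3) $s_n-s_{n+1}\le s_n/(6n)$.

For example, $s_n=n^{-\kappa}$ with $0<\kappa\le1/6$ is admissible. Our results are as follows.

(i) For nonexpansive $S=I-\nabla(f+\xi h)$, Theorem 1 gives crossing, jump and variation inequalities for $h(x_n)$, averaged over $\xi$. They are independent of $T$ and of the dimension. We assume neither (2), nor an error bound, nor strong convexity, and $T$ need not be of gradient type.

(ii) After a random linear perturbation in a separable space, (3) converges weakly almost surely for every nonexpansive $S$. For gradient $S$, Theorem 2 adds jump bounds for each coordinate, and in norm when $\dim H<\infty$.

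(iii) Section 4 treats split combinations of variational inclusions, and combinations of convex objectives with random weights.

(iv) Section 5 shows that the results are sharp, for (3) and for every convergent method that is continuous in $T$.

The qualitative convergence in (ii) is a short consequence of the classical fact that monotone operators are almost everywhere single-valued [16,17]. The new content is the uniform inequalities and their optimality.

Averaging over perturbed data is the viewpoint of smoothed analysis [18], and the stabilizing effect of random linear terms is familiar from online learning [19]. Our main tool is a crossing inequality for monotone sets in the plane (Lemma 3). Its closest antecedent known to us is Veselý's work [20] on the finite convexity of the surfaces where a monotone operator is multivalued. Its proof uses the classical taut string; see [21].

## 2. Preliminaries

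We use the following standard facts [22]. If $U:C\to H$ is nonexpansive, then

$$\langle (I-U)x-(I-U)y,x-y\rangle\ge\tfrac12\|(I-U)x-(I-U)y\|^2.\tag{4}$$

The set $Fix(T)$ is nonempty, closed and convex. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$. By Minty's lemma, $x^*\in Fix(T)$ solves (1) if and only if $\langle(I-S)x,x-x^*\rangle\ge0$ for all $x\in Fix(T)$.

A set of pairs is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for any two of its elements $(x,y)$ and $(x',y')$.

**Lemma 1** (Debrunner and Flor [23]). *Let $Q\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Gamma\subset\mathbb R^d\times Q$ be monotone. For each $x\in\mathbb R^d$ there is $y\in Q$ such that $\Gamma\cup\{(x,y)\}$ is monotone.*

The $n$-th step of (3) is a contraction of $C$ with constant $1-\mu_n$. Its fixed point $z_n$ is characterized by

$$\langle (I-T)z_n+s_n(I-S)z_n+s_n^2(z_n-u),\,y-z_n\rangle\ge0\qquad(y\in C).\tag{5}$$

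The next lemma is the usual tracking argument of iterative regularization.

**Lemma 2.** *Let $L=\sup_C\|x-Sx\|$ and $K=L+3R$. Then:*

(i) *$\|x_n-z_n\|\le Kn^{-1/2}$ for all $n$;*

(ii) *$\langle(I-S)z_n,z_n-y\rangle\le s_nR^2$ for all $y\in Fix(T)$;*

(iii) *all weak cluster points of $(z_n)$ and $(x_n)$ belong to $\Phi(S,T)$.*

**Proof.** (i) Add (5) for $n$, with $y=z_{n+1}$, to (5) for $n+1$, with $y=z_n$. Since $I-T$ and $I-S$ are monotone,

$$s_n^2\|z_n-z_{n+1}\|\le(s_n-s_{n+1})(L+2R).$$

Hence $\|z_n-z_{n+1}\|\le\frac K6n^{-5/6}$ by (C2) and (C3). Also $\mu_n\ge\frac13n^{-1/3}$. Thus $e_n=\|x_n-z_n\|$ satisfies

$$e_{n+1}\le(1-\tfrac13n^{-1/3})e_n+\tfrac K6n^{-5/6}.$$

For $n\le9$ we have $e_n\le R\le Kn^{-1/2}$. If $n\ge9$ and $e_n\le Kn^{-1/2}$, then

$$e_{n+1}\le Kn^{-1/2}-\tfrac K6n^{-5/6}\le Kn^{-1/2}-\tfrac K2n^{-3/2}\le K(n+1)^{-1/2}.$$

(ii) For $y\in Fix(T)$, (4) and (5) give

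$$\tfrac12\|z_n-Tz_n\|^2+s_n\langle(I-S)z_n,z_n-y\rangle\le s_n^2R^2.$$

(iii) The last inequality shows that $z_n-Tz_n\to0$. So every weak cluster point $z$ lies in $Fix(T)$. By (ii) and monotonicity, $\langle(I-S)y,z-y\rangle\le0$ for all $y\in Fix(T)$. Now apply Minty's lemma and (i). □

The following lemma is the core of the paper.

**Lemma 3.** *Let $0<t_1<\dots<t_m$ and let $E\subset\mathbb R$ be an interval. Let $a_k,v_k:E\to\mathbb R$ be measurable, and let all $v_k$ take values in one interval of length $\omega$. Suppose that*

$$(t_k\xi-t_j\zeta)\big(a_k(\xi)-a_j(\zeta)\big)+(t_k-t_j)\big(v_k(\xi)-v_j(\zeta)\big)\ge0\tag{6}$$

*for all $j,k$ and all $\xi,\zeta\in E$. Then, for all $\alpha<\beta$,*

$$\int_E\Big(\mathrm{Cr}_{\alpha,\beta}\big(a_1(\xi),\dots,a_m(\xi)\big)-3\Big)_+d\xi\le\frac{2\omega}{\beta-\alpha}.$$

**Proof.** By monotone convergence we may assume that $E$ is bounded. Put $\varepsilon=\beta-\alpha$, and write $\mathrm{Cr}(\xi)$ for the crossing number. The crossing times depend on $\xi$, so we construct one polygonal line that detects the crossings for all $\xi$ at once.

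**Step 1. Two barriers.** By (6), the pairs $\big((a_k(\xi),t_k),(t_k\xi,v_k(\xi))\big)$ form a monotone subset of $\mathbb R^2\times Q$, where $Q$ is a compact rectangle of height $\omega$. Applying Lemma 1 $2m$ times, we adjoin pairs

$$\big((\alpha,t_k),(l_k,q_k)\big),\qquad\big((\beta,t_k),(r_k,p_k)\big)\qquad(1\le k\le m)$$

with second entries in $Q$, and the set remains monotone.

Comparing the new pairs with each other shows that $(p_k)$ and $(q_k)$ are nondecreasing, and that

$$\varepsilon(r_k-l_j)+(t_k-t_j)(p_k-q_j)\ge0\qquad\text{for all }j,k.\tag{7}$$

In particular $l_k\le r_k$. Comparing new and old pairs with the same $k$ gives

$$a_k(\xi)>\beta\ \Rightarrow\ t_k\xi\ge r_k,\qquad a_k(\xi)<\alpha\ \Rightarrow\ t_k\xi\le l_k.\tag{8}$$

**Step 2. The taut string.** Let $w$ minimize $\sum_{k<m}(w_{k+1}-w_k)^2/(t_{k+1}-t_k)$ subject to $l_k\le w_k\le r_k$. Denote its slopes by

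$$d_k=\frac{w_{k+1}-w_k}{t_{k+1}-t_k}.$$

For $1<k<m$, the derivative of the sum with respect to $w_k$ is $2(d_{k-1}-d_k)$. Therefore

$$d_{k-1}<d_k\ \Rightarrow\ w_k=r_k,\qquad d_{k-1}>d_k\ \Rightarrow\ w_k=l_k.\tag{9}$$

Discard the finitely many $\xi$ that equal some $w_k/t_k$ or some $d_k$. Suppose that $k_0<\dots<k_n$ exhibit $n$ crossings at $\xi$. By (8), the numbers $t_{k_i}\xi-w_{k_i}$ alternate strictly in sign. So do their $n$ successive differences, which equal

$$\sum_{k_{i-1}\le k<k_i}(\xi-d_k)(t_{k+1}-t_k).$$

Hence the sequence $(\xi-d_k)_k$ changes sign at least $\mathrm{Cr}(\xi)-1$ times.

**Step 3. The variation of the slopes.** Consider indices $1<i<j<m$ with $d_i=\dots=d_{j-1}=D$. Call $(i,j)$ a *peak* if $d_{i-1}<D>d_j$, and a *valley* if $d_{i-1}>D<d_j$. Peaks and valleys alternate. Let $D_1,D_2,\dots$ be their values, in order.

The sequence $(d_k)$ is monotone before the first of these blocks, between consecutive blocks, and after the last block. Each monotone part contributes at most one sign change. By Step 2,

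$$\mathrm{Cr}(\xi)\le3+\#\{\nu:\xi\text{ lies between }D_\nu\text{ and }D_{\nu+1}\}.$$

This also holds if there are no blocks. It remains to prove that $\sum_\nu|D_{\nu+1}-D_\nu|\le2\omega/\varepsilon$.

At a peak, (9) gives $D=(l_j-r_i)/(t_j-t_i)$, so $\varepsilon D\le q_j-p_i$ by (7). At a valley, $D=(r_j-l_i)/(t_j-t_i)$, so $\varepsilon D\ge q_i-p_j$.

Let $(i,j)$ and $(i',j')$ be consecutive blocks, with values $D$ and $D'$. Then $j\le i'$. If the first block is a peak,

$$\varepsilon|D-D'|\le(q_j-p_i)-(q_{i'}-p_{j'})\le p_{j'}-p_i.$$

If it is a valley,

$$\varepsilon|D-D'|\le(q_{j'}-p_{i'})-(q_i-p_j)\le q_{j'}-q_i.$$

The intervals $[i,j']$ that occur in the first case have disjoint interiors. These terms therefore sum to at most $p_m-p_1\le\omega$. Likewise, the terms of the second case sum to at most $q_m-q_1\le\omega$. □

## 3. Main Result

**Theorem 1.** *Let $T:C\to C$ be nonexpansive, let $f,h:H\to\mathbb R$ be differentiable, and let $E$ be a nondegenerate interval. Suppose that $S_\xi=I-\nabla(f+\xi h)$ is nonexpansive on $C$ for every $\xi\in E$. Let $x_n(\xi)$ be generated by (3) with $S=S_\xi$, under (C1)–(C3). Put*

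$$\Lambda=\sup_C\|\nabla h\|,\qquad K(\xi)=3R+\sup_C\|\nabla f+\xi\nabla h\|.$$

(i) *For all but countably many $\xi\in E$, the function $h$ is constant on $\Phi(S_\xi,T)$, and $h(x_n(\xi))$ converges to this constant.*

(ii) *Let $E$ be bounded and put $\tau_m=\Lambda m^{-1/2}\sup_EK$. Whenever $\beta-\alpha>2\tau_m$,*

$$\int_E\Big(\mathrm{Cr}_{\alpha,\beta}\big((h(x_n(\xi)))_{n\ge m}\big)-3\Big)_+d\xi\le2\,\frac{\operatorname{osc}f+s_mR^2}{\beta-\alpha-2\tau_m}.\tag{10}$$

(iii) *Let $\xi$ be a random variable in $E$ with finite variance and with density at most $\rho$. Put $M=18\Lambda^2\,\mathbb EK(\xi)^2+32\rho\Lambda R(\operatorname{osc}f+R^2)$. Then, for all $\varepsilon>0$ and $p>2$,*

$$\mathbb E\,\mathcal N_\varepsilon\big(h(x_n(\xi))\big)\le\frac M{\varepsilon^2},\qquad \mathbb E\,V_p\big(h(x_n(\xi))\big)^p\le\frac{4M(\Lambda R)^{p-2}}{1-2^{2-p}}.\tag{11}$$

**Proof.** Put $g_\xi=f+\xi h$. By (4), $g_\xi$ is convex on $C$ and its gradient is bounded there. Using two values of $\xi$, we see that $\Lambda$ and $\operatorname{osc}f$ are finite. Let $z_n(\xi)$ be given by (5). Both $x_n(\xi)$ and $z_n(\xi)$ are continuous in $\xi$, so all the counting functions below are measurable. By Lemma 2(i),

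$$|h(x_n(\xi))-h(z_n(\xi))|\le\Lambda K(\xi)n^{-1/2}.\tag{12}$$

**Step 1.** We prove (i). The function $\gamma(\xi)=\min_{Fix(T)}g_\xi$ is concave on $E$. By Lemma 2(ii) and convexity, $\limsup_ng_\xi(z_n(\xi))\le\gamma(\xi)$. By Lemma 2(iii) and weak lower semicontinuity, $\liminf_ng_\zeta(z_n(\xi))\ge\gamma(\zeta)$ for every $\zeta\in E$. Subtracting,

$$\liminf_n\,(\zeta-\xi)h(z_n(\xi))\ge\gamma(\zeta)-\gamma(\xi).$$

Let $\xi$ be an interior point of $E$ at which $\gamma$ is differentiable. This excludes only countably many points. Letting $\zeta\to\xi$ from both sides gives $h(z_n(\xi))\to\gamma'(\xi)$. Every $x\in\Phi(S_\xi,T)$ also satisfies $(\zeta-\xi)h(x)\ge\gamma(\zeta)-\gamma(\xi)$, so $h(x)=\gamma'(\xi)$. Now (i) follows from (12).

**Step 2.** We reduce the problem to the plane. Let $z=z_k(\xi)$, $z'=z_j(\zeta)$, $s=s_k$ and $r=s_j$. Put

$$P(x)=\tfrac12(R^2-\|x-u\|^2)\in[0,R^2/2]\qquad(x\in C).$$

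By (5) and the convexity of $g_\xi$ and $-P$,

$$\langle(I-T)z,z'-z\rangle+s\big(g_\xi(z')-g_\xi(z)\big)+s^2\big(P(z)-P(z')\big)\ge0.$$

Add the corresponding inequality for $z'$ and use the monotonicity of $I-T$. This eliminates $T$:

$$(s\xi-r\zeta)\big(h(z')-h(z)\big)+(s-r)\big(f(z')-f(z)\big)+(s^2-r^2)\big(P(z)-P(z')\big)\ge0.$$

The last term equals

$$(s-r)\big(2sP(z)-2rP(z')\big)-(s-r)^2\big(P(z)+P(z')\big),$$

and $P\ge0$. Hence (6) holds with

$$t_k=s_k,\qquad a_k(\xi)=-h(z_k(\xi)),\qquad v_k(\xi)=2s_kP(z_k(\xi))-f(z_k(\xi)).$$

For $k\ge m$, the values $v_k(\xi)$ lie in one interval of length $\operatorname{osc}f+s_mR^2$. Apply Lemma 3 to the indices $m,\dots,m'$ in reverse order, with levels $-\beta<-\alpha$, and let $m'\to\infty$. For all $\alpha<\beta$ we obtain

$$\int_E\Big(\mathrm{Cr}_{\alpha,\beta}\big((h(z_n(\xi)))_{n\ge m}\big)-3\Big)_+d\xi\le2\,\frac{\operatorname{osc}f+s_mR^2}{\beta-\alpha}.\tag{13}$$

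By (12), a crossing of $[\alpha,\beta]$ by $(h(x_n))_{n\ge m}$ is a crossing of $[\alpha+\tau_m,\beta-\tau_m]$ by $(h(z_n))_{n\ge m}$. This proves (ii).

**Step 3.** We pass from crossings to jumps; compare [24]. For a real sequence $y$ and $\theta>0$, put

$$W_\theta(y)=\int_{\mathbb R}\mathrm{Cr}_{\lambda,\lambda+\theta}(y)\,d\lambda.$$

The set of $\lambda$ for which $[\lambda,\lambda+\theta]$ lies strictly between $y_k$ and $y_l$ has measure $(|y_l-y_k|-\theta)_+$. So, for any $k_1<l_1\le k_2<l_2\le\cdots$,

$$\sum_i(|y_{l_i}-y_{k_i}|-\theta)_+\le W_\theta(y).\tag{14}$$

The range of $h$ on $C$ has length at most $\Lambda R$. With $\omega=\operatorname{osc}f+R^2$, (13) therefore gives

$$\mathbb E\,W_\theta(h(z_n))\le\Lambda R\,(3+2\rho\omega/\theta).\tag{15}$$

Put $n_0=16\Lambda^2K(\xi)^2/\varepsilon^2$. In any family of $\varepsilon$-jumps of $h(x_n)$ as in Definition 1, at most $n_0$ start before time $n_0$. By (12), the others are $\varepsilon/2$-jumps of $h(z_n)$. Using (14) and (15) with $\theta=\varepsilon/4$, we get

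$$\mathbb E\,\mathcal N_\varepsilon(h(x_n))\le\frac{16\Lambda^2\mathbb EK^2}{\varepsilon^2}+\frac{12\Lambda R}{\varepsilon}+\frac{32\rho\omega\Lambda R}{\varepsilon^2}.$$

There are no jumps if $\varepsilon\ge\Lambda R$. Otherwise the middle term is at most $2\Lambda^2\mathbb EK^2/\varepsilon^2$, because $K\ge3R$. This proves the first bound in (11).

**Step 4.** Let $\Delta=\Lambda R$, which we may assume is positive. Sorting increments by size gives

$$V_p^p\le\sum_{j\ge0}(2^{-j}\Delta)^p\,\mathcal N_{2^{-j-1}\Delta}.$$

Taking expectations proves the second bound in (11). □

Linear functions $h$ give information about the iterates themselves. Below, $S+c$ denotes the mapping $x\mapsto Sx+c$. The assumptions on $c$ hold for every nondegenerate Gaussian vector, however small, in an eigenbasis of its covariance.

**Theorem 2.** *Let $H$ be separable, with orthonormal basis $(e_j)$. Let $T:C\to C$ and $S:C\to H$ be nonexpansive. Let $c$ be a random vector with $\mathbb E\|c\|^2<\infty$, whose coordinates $c_j$ are independent and have densities at most $\rho_j$. Let $(x_n)$ be generated by (3) with $S+c$ in place of $S$, under (C1)–(C3). Put $K=3R+\sup_C\|x-Sx\|+\|c\|$.*

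(i) *Almost surely, $\Phi(S+c,T)$ is a single point and $(x_n)$ converges weakly to it.*

(ii) *If $S=I-\nabla g$, then for all $j$ and $\varepsilon>0$,*

$$\mathbb E\,\mathcal N_\varepsilon(\langle e_j,x_n\rangle)\le\big(18\,\mathbb EK^2+32\rho_jR^2\,\mathbb EK\big)\,\varepsilon^{-2}.$$

(iii) *If $S=I-\nabla g$, $\dim H=d<\infty$ and $\rho_j\le\rho$ for all $j$, then*

$$\mathbb E\,\mathcal N_\varepsilon(x_n)\le\big(16\,\mathbb EK^2+12dR^2+32d^{3/2}\rho R^2\,\mathbb EK\big)\,\varepsilon^{-2}.$$

*Moreover, for each $p>2$, $\mathbb EV_p(x_n)^p$ is bounded independently of $T$.*

**Proof.** (i) Write $\Phi_c=\Phi(S+c,T)$. By (1) and (4), we have $\langle c-c',x-x'\rangle\ge0$ for $x\in\Phi_c$ and $x'\in\Phi_{c'}$. Let $Z_j$ be the set of $c$ for which $\langle e_j,\cdot\rangle$ is not constant on $\Phi_c$. By Minty's lemma and weak compactness, the set of $c$ for which it varies by at least $1/k$ is closed. So $Z_j$ is a Borel set.

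Along a line parallel to $e_j$, the intervals $\langle e_j,\Phi_c\rangle$ have disjoint interiors. Thus $Z_j$ meets each such line in a countable set, and $\mathbb P(c\in Z_j)=0$ by Fubini's theorem. Outside $\bigcup_jZ_j$ the solution is unique, and Lemma 2(iii) gives weak convergence.

(ii) Condition on the coordinates other than $c_j$. Apply Theorem 1 with $\xi=c_j$, $h=-\langle e_j,\cdot\rangle$ and $f=g-\langle c-c_je_j,\cdot\rangle$. Here $\Lambda=1$ and $\operatorname{osc}f+R^2\le RK$.

(iii) We may assume $\varepsilon<R$. Put $\theta=\varepsilon/(4\sqrt d)$. If $\|z_l-z_k\|>\varepsilon/2$, then

$$\sum_j\big(|\langle e_j,z_l-z_k\rangle|-\theta\big)_+\ge\|z_l-z_k\|-\theta\sqrt d>\varepsilon/4.$$

As in Step 3, this gives

$$\mathcal N_\varepsilon(x_n)\le\frac{16K^2}{\varepsilon^2}+\frac4\varepsilon\sum_{j=1}^dW_\theta(\langle e_j,z_n\rangle).$$

By (15), applied conditionally, each term of the sum has expectation at most $R(3+2\rho R\,\mathbb EK/\theta)$. The jump bound follows, and Step 4 gives the bound on $V_p$. □

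**Remark 1.** In case (iii), keep a reported point, and replace it by $x_n$ whenever $x_n$ is more than $\varepsilon$ away from it. Almost surely there is a last report, and it lies within $\varepsilon$ of the solution. The expected number of revisions is $O(\varepsilon^{-2})$, uniformly in $T$. The theorem does not say when the last revision occurs.

## 4. Application

### 4.1. Split Combination of Variational Inclusion Problem

Let $H_2$ be a second Hilbert space and let $A:H\to H_2$ be a nonzero bounded linear operator. Let $M_A$ and $M_B$ be maximal monotone on $H$ and $H_2$, respectively. Let $A_i:H\to H$ and $B_i:H_2\to H_2$ be $\eta$-inverse strongly monotone for $1\le i\le N$. Given positive weights with $\sum a_i=\sum b_i=1$, the problem introduced in [3] has the solution set

$$\Omega=\Big\{x:\ 0\in\sum_ia_iA_ix+M_Ax,\quad 0\in\sum_ib_iB_i(Ax)+M_B(Ax)\Big\}.$$

For $0<\lambda<2\eta$ and $0<\gamma<\|A\|^{-2}$, put $J_\lambda^M=(I+\lambda M)^{-1}$ and

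$$G=J_\lambda^{M_A}\Big(I-\lambda\sum_ia_iA_i\Big)\Big(I-\gamma A^*\Big(I-J_\lambda^{M_B}\big(I-\lambda\sum_ib_iB_i\big)\Big)A\Big).$$

If $\Omega\ne\emptyset$, then $G$ is nonexpansive and $Fix(G)=\Omega$ [3, Lemmas 7 and 8].

**Corollary 1.** *Let $T_0:H\to H$ be nonexpansive, and suppose that $F=C\cap Fix(T_0)\cap\Omega\neq\emptyset$. Use $T=P_C\circ\frac12(T_0+G)$ in (3). Then Theorems 1 and 2 hold with $Fix(T)=F$. Their bounds do not depend on $T_0$ or on any of the data defining $\Omega$.*

**Proof.** Clearly $T$ is nonexpansive and $F\subset Fix(T)$. Let $Tx=x$, $p\in F$ and $y=\frac12(T_0x+Gx)$. Then

$$\|x-p\|^2\le\|y-p\|^2-\|y-x\|^2\le\|x-p\|^2-\tfrac14\|T_0x-Gx\|^2-\|y-x\|^2.$$

Hence $T_0x=Gx=x$. □

### 4.2. Combination of Convex Objectives

The parameter in Theorem 1 can also be a weight chosen by the user.

**Corollary 2.** *For $1\le i\le N$, let $I-\nabla g_i$ be nonexpansive on $C$, with $\|\nabla g_i\|\le L$ there. Let $w_1,\dots,w_N$ be independent and uniform on $[0,1/N]$. Use $S=I-\sum_iw_i\nabla g_i$ and any nonexpansive $T:C\to C$ in (3), and put $K=L+3R$. Almost surely, each $g_i$ is constant on $\Phi(S,T)$ and $g_i(x_n)$ converges to that constant. Moreover,*

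$$\mathbb E\,\mathcal N_\varepsilon(g_i(x_n))\le(18L^2K^2+32NLR^2K)\,\varepsilon^{-2}.$$

**Proof.** The mapping $S$ is a convex combination of $I$ and the mappings $I-\nabla g_i$. Condition on $w_j$ for $j\ne i$, and apply Theorem 1 with $\xi=w_i$, $h=g_i$ and $\rho=N$. □

## 5. Examples

Fix a separable $H$, the set $C$, and a family of nonexpansive mappings $S_\xi$ indexed by a random element $\xi$.

**Definition 2.** *A continuous convergent method is a sequence of mappings $X_n(T,\xi)\in H$, defined for all nonexpansive $T:C\to C$, with the following properties.*

(i) *Each $X_n$ is measurable in $\xi$ and continuous in $T$ for uniform convergence on $C$.*

(ii) *For every $T$, almost surely on the event that $\Phi(S_\xi,T)$ is a single point, $X_n(T,\xi)$ converges weakly to that point.*

By Lemma 2, (3) is such a method. The next lemma forces any such method to visit the solutions over a prescribed sequence of nested sets. Encoding shrinking convex sets in one nonexpansive mapping is a known device; compare [25].

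**Lemma 4.** *Let $C\supset F_1\supset F_2\supset\cdots$ be nonempty, closed and convex. Suppose that, on an event $\Xi_k$, problem (1) with $S=S_\xi$ and with $F_k$ in place of $Fix(T)$ has a unique solution $x_k^*(\xi)$, measurable in $\xi$. Let $e_k\in H$ and $\eta_k>0$. For every continuous convergent method there are a nonexpansive $T:C\to C$ and times $n_1<n_2<\cdots$, with $n_1$ as large as we wish, such that*

$$\mathbb P\Big(\Xi_k\cap\big\{|\langle e_k,X_{n_k}(T,\xi)-x_k^*(\xi)\rangle|\ge\eta_k\big\}\Big)\le\eta_k\qquad\text{for all }k.$$

**Proof.** We choose $0<\theta_k\le2^{-k}$ inductively and put $T_k=I-\sum_{j\le k}\theta_j(I-P_{F_j})$. This is a nonexpansive self-mapping of $C$. If $T_kx=x$, taking the inner product with $x-p$, where $p\in F_k$, gives $\sum_{j\le k}\theta_j\|x-P_{F_j}x\|^2\le0$. So $Fix(T_k)=F_k$.

By Definition 2(ii), for large $n_k$ the required estimate holds for $T_k$, with $\eta_k/2$ in both places. Pointwise convergence implies convergence in probability. So Definition 2(i) gives $\delta_k>0$ such that $\sup_C\|Tx-T_kx\|\le\delta_k$ implies

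$$\mathbb P\big(|\langle e_k,X_{n_k}(T,\xi)-X_{n_k}(T_k,\xi)\rangle|\ge\eta_k/2\big)\le\eta_k/2.$$

Require $R\theta_j\le2^{-j}\delta_k$ for all $j>k$, and take $T=\lim T_k$. □

For finitely many sets, we repeat the last one.

In Examples 1–3, $H=\mathbb R^2$ has coordinates $(a,y)$, and $f=y$, $h=-a$. The upper-level objective is thus the linear function $y-\xi a$. We apply Lemma 4 with $e_k=(1,0)$.

**Example 1.** *The leading factor $2$ in (10) cannot be replaced by a smaller number.*

**Proof.** Let $C=[0,1]^2$. Let $\xi$ be uniform on $E=[0,\delta]$, where $1/\delta\ge2$ is an integer. For $0\le k\le2/\delta$, put

$$F_k=\{(a,y)\in C:\ y\ge\delta(\lfloor k/2\rfloor(1-a)+\lceil k/2\rceil a)\}.$$

For $0<\xi<\delta$, the minimizer over $F_k$ has $a=1$ for even $k$ and $a=0$ for odd $k$. Take $\alpha=-1+\eta$ and $\beta=-\eta$, with $\eta>0$ small. For every $m$, Lemma 4 gives a $T$ for which the left side of (10) is at least $(1-\eta)(2-3\delta)$. The fraction on the right side tends to $1/(1-2\eta)$ as $m\to\infty$. Now let $\eta,\delta\to0$. □

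In Examples 2 and 3, $C=[-4,4]^2$. For a convex function $\phi:\mathbb R\to\mathbb R$, put

$$F[\phi]=\{(a,y)\in C:\ y\ge\zeta a-\phi(\zeta)\text{ for all }\zeta\in\mathbb R\}.$$

Decreasing functions give decreasing sets. Suppose that $\phi$ is differentiable at $\xi\in[0,1]$, with $|\phi'(\xi)|\le2$ and $|\phi(\xi)|\le1$. Then the unique minimizer of $y-\xi a$ over $F[\phi]$ is

$$\big(\phi'(\xi),\ \xi\phi'(\xi)-\phi(\xi)\big).\tag{16}$$

Indeed, this point lies in $F[\phi]$. We have $y-\xi a\ge-\phi(\xi)$ on $F[\phi]$, and equality forces $a$ to be a subgradient of $\phi$ at $\xi$.

Let $\pi_\theta$ be the piecewise affine interpolant of $\zeta^2/2$ at the nodes $\theta+\mathbb Z$. Its slope increases by $1$ at each node, and

$$0\le\pi_\theta(\zeta)-\zeta^2/2\le\tfrac18,\qquad|\pi_\theta'(\zeta)-\zeta|\le\tfrac12.\tag{17}$$

**Example 2.** *Let $\rho\ge1$ and $0<\varepsilon\le1/4$, and let $\xi$ be uniform on $[0,1/\rho]$. For every continuous convergent method there is a $T$ with*

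$$\mathbb E\,\mathcal N_\varepsilon(h(X_n))\ge\frac{\rho}{3\varepsilon^2}.$$

*Thus the jump bound in (11) has the optimal order in both $\varepsilon$ and $\rho$.*

**Proof.** Put $\lambda=4\varepsilon$, $m=\lfloor\rho/(2\varepsilon^2)\rfloor\ge8$ and

$$\phi_k(\zeta)=\frac{\lambda^2}{\rho}\Big(\pi_{k/2}\Big(\frac{\rho\zeta}\lambda\Big)-\frac k8\Big)\qquad(0\le k\le m).$$

By (17), these functions decrease with $k$, and (16) applies for almost every $\xi$. The slopes of $\pi_0$ and $\pi_{1/2}$ differ by exactly $1/2$ almost everywhere. Hence $|\phi_{k+1}'(\xi)-\phi_k'(\xi)|=2\varepsilon$.

Apply Lemma 4 to the sets $F[\phi_k]$, with $\eta_k\le\varepsilon/2$ and $\sum\eta_k\le1/4$. With probability at least $3/4$ there are $m$ jumps. Finally, $3m/4\ge\rho/(3\varepsilon^2)$. □

**Example 3.** *Let $\xi$ be uniform on $[0,1]$. For every continuous convergent method there is a $T$ with $V_2(h(X_n))=\infty$ almost surely. Thus $p>2$ is needed in (11).*

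**Proof.** Call a continuous function $\psi:\mathbb R\times[0,1]\to\mathbb R$ a *cell* if it has compact support, vanishes for $t=0$ and $t=1$, and

$$\tfrac12|\zeta|+\psi(\zeta,t)-t\quad\text{is convex in }\zeta\text{ and nonincreasing in }t.$$

We extend cells periodically in $t$. Write $\psi'$ for the right derivative in $\zeta$; then $|\psi'|\le1$. For a finite set $D\subset[0,1]$, put $Y(\zeta)=V_2\big((\psi'(\zeta,t))_{t\in D}\big)^2$. We call $\int Y\,d\zeta$ the *gain* of $(\psi,D)$.

**Step 1.** We show that the gains are unbounded. Put

$$b(t)=\tfrac12\min\{t,1-t\},\qquad\psi_0(\zeta,t)=b(t)(1-|\zeta|)_+.$$

This is a cell. For $D=\{0,\frac12,1\}$ it has $Y=1/8$ on $(-1,1)$, so its gain is $1/4$.

The function $\frac12|\zeta|+\psi_0-t$ has corners at the points $i=-1,0,1$. Its slope increases there by $m_{\pm1}=b$ and $m_0=1-2b$. Its value decreases there at the speeds $v_{\pm1}=1$ and $v_0=1-b'\ge\frac12$. Moreover,

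$$\int_0^1\sum_im_iv_i\,dt=\int_0^1\big(1-(1-2b)b'\big)\,dt=1.\tag{18}$$

Let $(\psi,D)$ have gain $\gamma$, and let $\eta>0$ be small. We insert small copies of $\psi$ at these corners. Partition $[0,1]$ into intervals $J=[t_J,t_J+|J|]$, with $\frac12$ as a partition point. Put

$$m_{iJ}=\min_Jm_i,\qquad w_{iJ}=(1-\eta)v_i|_J.$$

By (18), $\sum_{i,J}m_{iJ}w_{iJ}|J|\ge1-2\eta$ if the partition is fine enough. For a large integer $n$ and each pair with $m_{iJ}>0$, define

$$\chi_{iJ}(\zeta,t)=m_{iJ}\,\kappa\,\psi\Big(\frac{\zeta-i}{\kappa},\frac{n(t-t_J)}{|J|}\Big),\qquad\kappa=\frac{w_{iJ}|J|}{n\,m_{iJ}},$$

for $t\in J$, and $\chi_{iJ}=0$ for other $t$. Then $\frac12m_{iJ}|\zeta-i|+\chi_{iJ}$ is convex in $\zeta$, and $\chi_{iJ}-w_{iJ}t$ is nonincreasing in $t$.

For large $n$, $\chi_{iJ}$ is supported in $|\zeta-i|<\eta$. For such $\zeta$ and for $t\in J$, the function $\psi_0-t$ decreases at speed at least $v_i-\eta/2\ge w_{iJ}$. Therefore $\psi_0+\chi$ is a cell, where $\chi=\sum\chi_{iJ}$.

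Sample this cell at $0,\frac12,1$ and at all the rescaled copies of $D$. Let $U$ be the $\eta$-neighborhood of $\{-1,0,1\}$. The $n$ periods of $\chi_{iJ}$ contribute at least $n\,m_{iJ}^2\kappa\gamma=m_{iJ}w_{iJ}|J|\gamma$ to $\int_UV_2(\chi')^2d\zeta$. So this integral is at least $(1-2\eta)\gamma$.

We also have $V_2(\psi_0')\le\frac12$ and $|U|=6\eta$, and $\chi$ vanishes outside $U$. By Minkowski's inequality on $U$, the new gain is at least

$$\Big(\sqrt{(1-2\eta)\gamma}-\tfrac12\sqrt{6\eta}\Big)_+^2+\frac{2-4\eta}8.$$

This exceeds $\gamma+\frac18$ for small $\eta$, which proves the claim.

**Step 2.** We spread the gain over almost all $\xi$. Replacing $\psi$ by $n^{-1}\psi(n\zeta,nt)$, and $D$ by its $n$ rescaled copies, does not decrease the gain. So we may use cells supported in $|\zeta|<\frac12$.

For each $i\ge1$, take such a cell with gain at least $2^i$. Use it $n$ times with the scale $\lambda=(2^{-i-1}/n)^{1/2}$, where $n$ is so large that $\lambda^2\sup Y\le1$. Listing all these uses gives a sequence $(\psi_j,D_j,\lambda_j)_{j\ge1}$ with

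$$\sum_j\lambda_j^2=\tfrac12,\qquad\lambda_j^2Y_j\le1,\qquad\sum_j\lambda_j^2\int Y_j\,d\zeta=\infty.$$

Extend $\psi_j$ and $Y_j$ with period $1$ in $\zeta$. For $\theta_j\in[0,1]$ and $t\in D_j$, put

$$\phi_{j,t}(\zeta)=\lambda_j^2\Big(\pi_{\theta_j}\Big(\frac\zeta{\lambda_j}\Big)+\psi_j\Big(\frac\zeta{\lambda_j}-\theta_j,t\Big)-t-\frac18\Big)-\frac98\sum_{i<j}\lambda_i^2.$$

These functions are convex. By (17), they decrease in the lexicographic order of $(j,t)$, lie between $\zeta^2/2-1$ and $\zeta^2/2$, and satisfy $|\phi_{j,t}'(\zeta)-\zeta|\le1$. So (16) applies for almost every $\xi$. The squared $2$-variation of the sequence $(\phi_{j,t}'(\xi))$ is at least

$$\sum_j\lambda_j^2\,Y_j(\xi/\lambda_j-\theta_j).$$

Choose the $\theta_j$ independently and uniformly. For fixed $\xi$, the terms of this series are independent, lie in $[0,1]$, and have expectations with infinite sum. So the series diverges almost surely. By Fubini's theorem, some choice of $(\theta_j)$ makes it diverge for almost every $\xi$.

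Apply Lemma 4 to the sets $F[\phi_{j,t}]$, with $\eta_k=2^{-k}$. By the Borel–Cantelli lemma, the errors at the times $n_k$ are almost surely summable. Hence $V_2(h(X_{n_k}))=\infty$ almost surely. □

The next example shows that weak convergence in Theorem 2(i) cannot be upgraded.

**Example 4.** *Let $C$ be the closed ball of radius $3$ about $0$ in $\ell^2$. Let $c$ be any random vector with $\mathbb P(c=0)=0$, and let $S_c=I+c$. For every continuous convergent method there is a $T$ such that, almost surely, $X_n(T,c)$ does not converge in norm.*

**Proof.** The upper-level problem is to maximize $\langle c,x\rangle$. Choose a subsequence $(e_k)$ of the standard basis with $\mathbb P(|\langle c,e_k\rangle|>4^{-k})\le2^{-k}$. Let $B_k$ be the closed ball with center $e_k$ and radius $1+2^{-k}$, and put $F_k=\overline{\operatorname{conv}}\bigcup_{j\ge k}B_j$. By weak compactness, $F_k=\operatorname{conv}(B_k\cup F_{k+1})$.

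Let $\Xi_k$ be the event that $\|c\|>2^{2-k}$ and $|\langle c,e_j\rangle|\le4^{-j}$ for all $j\ge k$. Almost surely, it occurs for all large $k$. On $\Xi_k$, the maximum of $\langle c,\cdot\rangle$ over $B_k$ is strictly larger than its maximum over $F_{k+1}$. The unique solution over $F_k$ is therefore

$$x_k^*=e_k+(1+2^{-k})\,c/\|c\|.$$

Lemma 4, with $\eta_k=2^{-k}$, gives $\langle e_k,X_{n_k}\rangle\to1$ almost surely. A norm convergent sequence would give the limit $0$. □

Finally, the gradient hypothesis cannot be dropped from the dimension-free bounds.

**Example 5.** *Let $\xi$ be uniform on $[0,1]$. For every $M_0$ there are a Euclidean space, a set $C$ of diameter at most $3$, a unit vector $e$, and nonexpansive mappings $S$ and $T$ with $\sup_C\|x-Sx\|\le2$, such that (3), applied to $S+\xi e$, satisfies $\mathbb E\,\mathcal N_{1/2}(\langle e,x_n\rangle)>M_0$.*

**Proof.** We use the classical dyadic factorization of the order relation. Write the integers $0\le k<2^m$ as binary words of length $m$, and let $\mathcal W$ be the set of binary words of length less than $m$. Let $v_k\in\mathbb R^{\mathcal W}$ be the indicator of the prefixes of $k$ that are followed by $0$. Let $w_k$ be the indicator of those followed by $1$. Then $\langle v_k,w_l\rangle$ equals $1$ if $k<l$, and $0$ otherwise. The vectors $p_k=m^{-1/2}(v_k,w_k)$ are distinct unit vectors.

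Put $\kappa=1/(4m)$ and $Q(v,w)=\kappa^2(v,w)+\kappa(-w,v)$. Then $Q$ is strongly monotone, and $I-Q$ is nonexpansive because $(1-\kappa^2)^2+\kappa^2\le1$. For $k<l$,

$$\langle Qp_k,p_l-p_k\rangle\ge\frac\kappa m-2\kappa^2=\frac1{8m^2}=:\eta.\tag{19}$$

Let $C$ consist of the points $(p,a,y)$ with $\|p\|\le1$ and $a,y\in[0,1]$. Put $(I-S)(p,a,y)=(Qp,0,1)$ and $e=(0,1,0)$.

Let $q=\lfloor2^m\eta\rfloor$. Form a sequence $(\theta_k)_{0\le k<q/\eta}$ from $1/\eta$ consecutive blocks of $q$ terms, where block $i=0,1,\dots$ alternates between $i\eta$ and $(i+1)\eta$. Then $\theta_l\ge\theta_k-\eta$ for $l>k$. Define

$$F_k=\operatorname{conv}\{(p_l,0,0),\,(p_l,1,\theta_l):\ k\le l<q/\eta\}.$$

Put $x_k^*=(p_k,0,0)$ if $\xi<\theta_k$, and $x_k^*=(p_k,1,\theta_k)$ if $\xi>\theta_k$. For a vertex $x$ with index $l\ge k$,

$$\langle(I-S)x_k^*-\xi e,\,x-x_k^*\rangle\ge\langle Qp_k,p_l-p_k\rangle+\min\{0,\theta_l-\xi\}-\min\{0,\theta_k-\xi\}.$$

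The right side is zero for $l=k$, and it is nonnegative for $l>k$ by (19). So $x_k^*$ is a solution over $F_k$.

Since $Q$ is strongly monotone, every solution has $p=p_k$. As $p_k$ is an extreme point of the unit ball, every solution lies on the segment joining the two vertices with index $k$. On that segment, $x_k^*$ is the only minimizer of $y-\xi a$. Hence the solution is unique.

For almost every $\xi$, the value $\langle e,x_k^*\rangle$ switches between $0$ and $1$ at least $q-1$ times. Lemma 4 gives a $T$ with $\mathbb E\,\mathcal N_{1/2}\ge(q-1)/2$. This tends to infinity with $m$. □

## 6. Conclusions

(i) On a bounded set in a separable Hilbert space, method (3) converges weakly for almost every linear perturbation of the upper level, without condition (2) or an error bound.

(ii) For upper levels of gradient type, the averaged crossing, jump and variation bounds are the same for all nonexpansive lower levels. These include split combinations of variational inclusions.

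(iii) The constant $2$ in (10) is best possible. The order $\rho\varepsilon^{-2}$, the range $p>2$ and the use of the weak topology are optimal among continuous convergent methods.

(iv) We do not know whether Theorem 2(iii), with a constant depending on the dimension, extends to all nonexpansive $S$. Example 5 does not decide this.
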